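# A smooth uniformly convex control set for which class-qualified problems are typically infeasible

Claude

*Autonomous unpublished manuscript*

**Abstract:** Pickenhain proved that the minimal value of a relaxed multidimensional control problem is unchanged when the gradient of the state must be of first Baire class, assuming in particular a strictly feasible state. We drop this assumption for problems $Dx\in U$ with Dirichlet data, uniformly convex $U$ and a cost depending only on the state. If the state constraints are convex and can be satisfied strictly, the class-qualified value is either unchanged or $+\infty$. We then construct one smooth uniformly convex body $U\subset\mathbb R^{1050\times2}$ for which, without state constraints, the second case is the rule. On every planar Lipschitz domain, a residual set of the admissible boundary data have exactly one feasible state, and no representative of its gradient has a point of continuity. On any prescribed interior disc, suitable $C^\infty$ boundary data force the same behaviour.

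**Keywords:** control problems with multiple integrals, Baire classification, strict feasibility, nowhere continuous controls.

## 1. Introduction

### 1.1. Problem formulation

We study the problem (P)

$$J(x)=\sum_k\int_\Omega f_k(t,x(t))\,d\alpha_k(t)\to\text{Min!}\tag{1}$$

for Lipschitz maps $x:\Omega\to\mathbb R^n$ with *state equation and control restriction*

$$Dx(t)=u(t)\in U\subset\mathbb R^{n\times m}\quad\text{a.e. on }\Omega,\tag{2}$$

*boundary condition*

$$x=\varphi\quad\text{on }\partial\Omega,\tag{3}$$

and possibly *state constraints*

$$h_l(t,x(t))\le0\quad\text{on }\Omega.\tag{4}$$

The standing assumptions are as follows.

(A1) $\Omega\subset\mathbb R^m$ is a compact Lipschitz domain. The finitely many functions $f_k,h_l,\varphi$ are continuous, and the $\alpha_k$ are signed Radon measures.

(A2) $U$ is *uniformly convex*: $U=\{F\le0\}$, where $F(0)<0$ and $F-c|\cdot|^2$ is finite and convex for some $c>0$.

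(A3) The functions $h_l(t,\cdot)$ are convex, and some solution of (2), (3) satisfies (4) strictly.

Since $U$ is convex and $J$ does not involve $u$, relaxation by Young measures changes neither the feasible states nor their costs.

### 1.2. Outline and main results

DEFINITION 1.1 *The class-qualified problem $(\mathrm P)_{\mathcal B^1}$ is* (P) *with the added requirement that $Dx$ have a representative of first Baire class, that is, a pointwise limit of continuous functions.*

Pickenhain and Wagner (2000, 2001) used this qualification to obtain Radon measures as multipliers. Pickenhain (2002, Theorem 2.1) shows that it preserves the minimal value, and bases her duality theorems on this fact. The main hypothesis is *strict feasibility*: some feasible $C^{1,1}$ state keeps its gradient away from $\partial U$.

If $U$ has flat faces, some hypothesis is clearly needed. For $U=[-1,1]^2$, the function $t_1+\Psi(t_2)$ on a square is determined by its boundary values for every 1-Lipschitz $\Psi$. Uniform convexity looks like a natural substitute. In the scalar case Fathi and Siconolfi (2004) obtain $C^1$ subsolutions of uniformly convex Hamilton–Jacobi equations even when no strict subsolution exists. We determine how far this substitute goes for systems.

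* Under (A1)–(A3), the value of $(\mathrm P)_{\mathcal B^1}$ is either $\inf(\mathrm P)$ or $+\infty$ (Theorem 2.1).
* For one $C^\infty$ uniformly convex $U\subset\mathbb R^{1050\times2}$ and no state constraints, the value $+\infty$ is typical in the sense of Baire category. Typical boundary data, which are merely Lipschitz, have a unique feasible state, and its gradient is nowhere continuous (Theorem 4.1).
* For the same $U$, $C^\infty$ boundary data can force a nowhere continuous gradient on any given interior disc. With zero boundary data, where strict feasibility holds, a $C^\infty$ load can force this for all optimal states (Theorem 4.2). So Pickenhain's minimizing sequences cannot in general be replaced by minimizers.

In the examples with prescribed nonzero boundary data, the feasible states are exactly the minimizers of $\operatorname{ess\,sup}H(Dx)$, where $H$ is the gauge of $U$. For the Euclidean norm, the set where all such minimizers agree was studied by Aronsson (1967) for $n=1$ and by Katzourakis and Moser (2024) for $n>1$. For $n=1$, $m=2$ and this norm, one minimizer is $C^1$ in the interior (Savin, 2005). Sheffield and Smart (2012) discuss a vectorial extension with a point singularity. For planar integral functionals, Müller and Šverák (2003) found nowhere $C^1$ critical points, and Guerra and Tione (2026) found a non-$C^1$ unique minimizer of a polyconvex functional. Here the problem is convex, and every solution is singular throughout an open set.

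Several ideas are borrowed. Fitting a convex function to a given map follows Šverák and Yan (2000) and Mooney and Savin (2016). Lemma 3.3 is in the spirit of Ghomi (2001). The averaging and smoothing in Section 2 follow Fathi and Siconolfi. Category arguments are known to produce irregular solutions of differential inclusions (Dacorogna and Marcellini, 1999; Kirchheim, 2003). The new point is that, for our $U$, these solutions are determined by their boundary values.

The dimension $1050$ is not optimized, and Section 4 makes no claim about the Euclidean ball.

### 1.3. Notations

We write $A:A'$ for the Euclidean product of matrices and $a^\perp=(-a_2,a_1)$. The matrix $D^\perp\psi$ has the divergence-free rows $(\nabla\psi_i)^\perp$. For a compact Lipschitz domain $\Delta$, let $\mathcal X(\Delta)$ be the set of Lipschitz maps on $\Delta$ with $Dx\in U$ a.e. It is complete in the uniform metric, and its bounded closed subsets are compact.

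DEFINITION 1.2 *A map $x\in\mathcal X(\Delta)$ is* rigid *if no other element of $\mathcal X(\Delta)$ has the same boundary values. It is* wild *if no representative of $Dx$ has a point of continuity in $\Delta$.*

By Baire's theorem, the gradient of a wild map has no representative of first Baire class. We also use that two Lipschitz maps have equal gradients a.e. on the set where they coincide.

## 2. Comparison of minimal values

THEOREM 2.1 *Assume* (A1)–(A3), *and let $Z$ be the closed set on which all solutions of* (2), (3) *agree. The feasible states that are $C^\infty$ on $\Omega\setminus Z$ are uniformly dense among all feasible states. If the gradient of some solution of* (2), (3) *has a representative of first Baire class, then $\inf(\mathrm P)_{\mathcal B^1}=\inf(\mathrm P)$. Otherwise $\inf(\mathrm P)_{\mathcal B^1}=+\infty$.*

*Proof.* By (A3), the solutions satisfying (4) strictly are dense among the feasible states. They form a relatively open set of solutions of (2), (3), so we may ignore (4).

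Let $x',x''$ be solutions, $\bar x=(x'+x'')/2$ and $w=x'-x''$. By (A2), $F(D\bar x)\le-\frac c4|Dw|^2$. The map $\tilde x=(1-\varepsilon|w|^2)\bar x$ satisfies (3), and for small $\varepsilon$

$$F(D\tilde x)\le-\tfrac c8|Dw|^2+\varepsilon|w|^2F(0)+C\varepsilon|w||Dw|\le\tfrac\varepsilon2F(0)|w|^2.$$

Countably many sets $\{w\ne0\}$ cover $\Omega\setminus Z$. A countable convex combination therefore gives a solution $x^0$ with $F(Dx^0)\le-\sigma$, where $\sigma\ge0$ is continuous and positive on $\Omega\setminus Z$.

Given a solution $x$, put $x^\varepsilon=(1-\varepsilon)x+\varepsilon x^0$. Take a smooth locally finite partition of unity $(\phi_i)_{i\ge1}$ with compact supports in the open set $\Omega\setminus Z$. Let $L$ be a Lipschitz constant of $F$ on a large ball. Choose mollifiers $\rho_i$ so narrow that $x_i=x^\varepsilon*\rho_i$ satisfies, on $\operatorname{supp}\phi_i$,

$$F(Dx_i)\le-\tfrac{\varepsilon\sigma}2,\qquad |x_i-x^\varepsilon|\le\varepsilon\operatorname{dist}(\cdot,Z),\qquad L|\nabla\phi_i||x_i-x^\varepsilon|\le2^{-i-1}\varepsilon\sigma.$$

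Set $\hat x=\sum\phi_ix_i$ off $Z$ and $\hat x=x$ on $Z$. Off $Z$ we have $D\hat x=\sum\phi_iDx_i+\sum(x_i-x^\varepsilon)\otimes\nabla\phi_i\in U$. Hence $\hat x$ is a Lipschitz solution, smooth off $Z$, and $\hat x\to x$ as $\varepsilon\to0$.

Suppose $A$ is a first-class representative of the gradient of some solution. Then $1_ZA+1_{\Omega\setminus Z}D\hat x$ represents $D\hat x$. Its first term is a product of first-class functions. Its second is the pointwise limit of the continuous functions $\min(1,j\operatorname{dist}(\cdot,Z))D\hat x$. Continuity of $J$ finishes the proof. ■

## 3. Construction of the control set

From now on $m=2$, $\mathbb R^2=\mathbb C$, and there are no state constraints. Along a thin tube we construct a state $x$ and a divergence-free canonical variable $y$. We then choose $U$ so that $y$ is an outer normal to $U$ at $Dx$, for all tubes at once.

### 3.1. Chains and tubes

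DEFINITION 3.1 *A* chain *is a sequence $(c_k,r_k,e_k)_{k\ge0}$ with $e_k\in\{\pm1,\pm i\}$, $0<r_k\to0$ and $c_{k+1}=c_k+r_ke_k$, such that:*

(C1) *$(r_{k+1},e_{k+1})$ is $(r_k,e_k)$, $(r_k/2,e_k)$ or $(r_k,\pm ie_k)$, and any two changes are at least $40$ indices apart;*

(C2) *the closed discs $B_k=\overline B(c_k,5r_k)$ satisfy $B_j\cap B_k=\emptyset$ for $|j-k|\ge30$.*

LEMMA 3.1 *Let $W$ be open, and let $\Pi:[0,\infty)\to W$ be a path that eventually stays outside each compact subset of $W$. There is a chain with all $B_k\subset W$ and $|c_k-\Pi(\sigma_k)|\to0$ for some $\sigma_k\to\infty$. Both $r_0$ and $|c_0-\Pi(0)|$ can be made arbitrarily small.*

*Proof.* Approximate $\Pi$ increasingly well by a locally finite axis-parallel polygon in $W$ with dyadic vertices, and erase loops. After small detours, if needed, we have a simple polygon with infinitely many sides $S_0,S_1,\dots$, consecutive ones being perpendicular.

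Choose powers of two $\rho_0\ge\rho_1\ge\dots\to0$ with the following properties. The endpoints of $S_a$ lie in $\rho_a\mathbb Z^2$, its length is at least $200\rho_a$, and its distance from $(\mathbb R^2\setminus W)\cup\bigcup_{b\ge a+2}S_b$ exceeds $10\rho_a$. Traverse $S_a$ with 40 steps of each of the lengths $\rho_a,\rho_a/2,\dots,\rho_{a+1}$, and fill the rest with steps $\rho_{a+1}$.

This gives (C1), and (C2) for nonadjacent sides. If $k\ge j+30$ and the two steps lie on equal or adjacent sides, then $|c_k-c_j|\ge2^{-1/2}\sum_{i=j}^{k-1}r_i\ge15r_j/\sqrt2>10r_j$. ■

Interpolate $k\mapsto c_k$ linearly and convolve with a fixed mollifier supported in $[-\frac14,\frac14]$. This gives a regular curve $\gamma$. Put

$$\Phi(\ell,\eta)=\gamma(\ell)+i\kappa\eta\gamma'(\ell),\qquad \ell>\tfrac14,\ |\eta|<4.$$

For $0<\kappa\le1/16$,

$$|\Phi(\ell,\eta)-c_k|\le3r_k\quad\text{whenever }|\ell-k|\le1.\tag{5}$$

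By (C2), points with the same image have parameters $\ell$ at most 30 apart. The corresponding arcs lie in finitely many simple regular arcs, up to similarity. We can thus fix $\kappa$ so that $\Phi$ is an embedding for every chain, and we use $(\ell,\eta)$ as coordinates. The *tube* and its *cells* are

$$T=\{\ell\ge2,\ |\eta|\le1\},\qquad C_k=\{|\ell-k|<\tfrac34,\ |\eta|<2\}\quad(k\ge2).$$

### 3.2. The states

Fix a smooth, radial, nonincreasing $\chi$ with $\chi(z)=1$ for $|z|\le4$ and $\chi(z)=0$ for $|z|\ge5$. For $\xi=(z,s)\in\mathbb R^2\times\mathbb R^2$, let $V(\xi)\in\mathbb R^{35}$ be $\chi(z)$ times the vector of all monomials in $\xi$ of degree at most 3. Let $n=30\cdot35$, and let $\iota_k:\mathbb R^{35}\to\mathbb R^n$ be the inclusion as block number $k$ mod 30.

A *configuration* is a chain together with an $\mathbb R^n$-valued map $v$, smooth on an open set containing $\bigcup B_k$, with $|Dv|\le\varepsilon_0$ on $\bigcup B_k$. The number $\varepsilon_0\le1$ is fixed in Lemma 3.2. Constants $C$ depend neither on it nor on the configuration.

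We first quantize $v$ along the chain. Put $m_0=v(c_0)$ and

$$m_{k+1}=m_k+\varepsilon_0r_k\,\iota_{k+15}b_k.$$

Here $b_k\in\mathbb Z^{35}$ is chosen so that each entry in block $k+15$ of $m_{k+1}-v(c_{k+1})$ has modulus at most $\varepsilon_0r_k/2$. Each block is updated every 30 steps, so $|b_k|_\infty\le62$ and $|m_k-v(c_k)|\le C\varepsilon_0r_k$.

Obtain $\mu(\ell)$ from $(m_k)$ as $\gamma$ was obtained from $(c_k)$. Fix a smooth product cutoff $\zeta(\ell,\eta)$, equal to 1 for $\ell\ge1$, $|\eta|\le2$ and to 0 for $\ell\le\frac12$ or $|\eta|\ge3$. Put $\bar v=v+\zeta\,(\mu(\ell)-v)$. Then

$$|D\bar v|\le C\varepsilon_0\text{ on }\textstyle\bigcup B_k,\qquad\text{blocks }k-1,k,k+1\text{ of }D\bar v\text{ vanish on }C_k.\tag{6}$$

Number the finitely many possible triples $(e_k,r_{k+1}/r_k,b_k)$ by $1,\dots,\Lambda_0$. Let $a_k$ be the number of the $k$-th triple, with $a_k=0$ for $k<0$. With $\Lambda=3\Lambda_0+1$ define

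$$s_k=\Big(\sum_{j\ge0}a_{k+j}\Lambda^{-j-1},\ \sum_{j\ge1}a_{k-j}\Lambda^{-j}\Big),\qquad \xi_k(t)=\Big(\frac{t-c_k}{r_k},\,s_k\Big).$$

The *state of the configuration* is

$$x(t)=\bar v(t)+\sum_{k\ge0}r_k\,\iota_kV(\xi_k(t)).\tag{7}$$

By (C2), summands in the same block have disjoint supports.

The *type* of an index $k$ consists of $k$ mod 30 and the word $a_{k-30},\dots,a_{k+30}$. There are finitely many types. Two values of $s_k$ less than $\Lambda^{-32}$ apart give the same word. For $|j-k|\le30$, $\xi_j$ is an affine function of $\xi_k$ determined by the type. For $|j-k|=1$ this function is $\Lambda$-bi-Lipschitz.

### 3.3. The canonical variables

For a unit vector $\theta$ and $\hat\xi=(\hat z,\hat s)=\xi'-\xi$, define $Q(\xi,\theta)\in\mathbb R^{35}$ by

$$Q(\xi,\theta)\cdot V(\xi')=p(\xi'):=\chi(z')\big[K\,\theta\cdot z'-(\theta\cdot\hat z)|\hat\xi|^2\big].\tag{8}$$

Fix $0\le\omega\in C_c^\infty(-1,1)$ with $\sum_j\omega(\ell-j)=1$. On the cells put

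$$g=-(1-\eta^2)^2\nabla\ell-2\eta\nabla\eta,\qquad\theta=\frac{g^\perp}{|g|},\qquad P=\sum_j\omega(\ell-j)\,\iota_jQ(\xi_j,\theta).$$

Note that $|g|\ge1/(Cr_k)$ on $C_k$. For $\tau\ge1$ put

$$N=P\otimes\theta+\frac{(1-\eta^2)^2}{\tau|g|}D^\perp P,\qquad \beta=\exp\Big(-\tau\ell-\frac\tau{1-\eta^2}\Big),$$

with $\beta=0$ for $|\eta|\ge1$. In the interior of $T$, the canonical variable is

$$y:=D^\perp(\beta P)=\lambda N,\qquad\lambda=\frac{\tau\beta|g|}{(1-\eta^2)^2}>0.\tag{9}$$

Only discs $B_j$ with $|j-k|<30$ meet $C_k$. Hence

$$Dx=\mathcal A(\xi_k),\qquad N=\mathcal N(\xi_k)\qquad\text{on }C_k,$$

where $Y=(C_k-c_k)/r_k$ and the maps $\mathcal A,\mathcal N$ depend only on the type. The same formulas define $\mathcal A,\mathcal N$ as smooth maps on $\overline Y\times\mathbb R^2$. Block $k$ of $\mathcal A$ contains the $z_1$-derivatives of $z_1^2$, $z_1z_2$, $z_1s_1$, $z_1s_2$. So there is a linear map $\pi$ with $\pi\mathcal A(\xi)=\xi$.

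LEMMA 3.2 *There are $K,\tau,\varepsilon_0,c>0$ with the following properties.*

(i) *For every type, every $\xi\in Y\times\mathbb R^2$ and all $\xi'$ near $\xi$,*

$$\mathcal N(\xi):(\mathcal A(\xi)-\mathcal A(\xi'))\ge c|\xi-\xi'|^2.$$

(ii) *Let $t\in T$, and let $k$ be an integer nearest to $\ell(t)$. Let either $A'=Dx'(t')$, with $t'$ interior to a disc of any configuration, or $|A'|\le\varepsilon_0$. Then*

$$N(t):(Dx(t)-A')\ge c|Dx(t)-A'|^2.$$

*If $|Dx(t)-A'|<c$, the first case holds and $t'$ lies in a cell of the same type as $C_k$.*

*Proof. Step 1: the leading term.* Let $|z|\le3$. For $|z'|\le4$, (8) gives

$$K-\theta\cdot\nabla_{z'}p=|\hat\xi|^2+2(\theta\cdot\hat z)^2.$$

For $|z'|\ge4$ and $s,s'\in[0,1]^2$, we have $|\hat\xi|\ge1$ and $(\theta\cdot\nabla\chi)(\theta\cdot z')\le0$. Therefore

$$K-\theta\cdot\nabla_{z'}p\ge K(1-\chi)+\chi-C_1|\nabla\chi|$$

with an absolute constant $C_1$. Since $\nabla\chi=0$ where $\chi=1$, the right side is at least $\frac12$ for large $K$. Fix such a $K$. In both cases

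$$\theta\cdot\nabla_{z'}p(\xi)-\theta\cdot\nabla_{z'}p(\xi')\ge\tfrac12\min(1,|\hat\xi|^2).\tag{10}$$

*Step 2: the remainder.* The $j$-th summand of $r_jD^\perp P$, paired with $\iota_jD_zV(\xi')$, equals

$$R_j(\xi')=\nabla_z^\perp\cdot\nabla_{z'}\big(\omega(\ell-j)\,p\big).$$

Here $\xi=\xi_j$, and $\vartheta=\omega(\ell-j)\theta$ is a function of $z$. For $|z'|\le4$,

$$\nabla_{z'}(\omega p)=K\vartheta-\nabla_{\hat z}\big[(\vartheta\cdot\hat z)|\hat\xi|^2\big].$$

Apply $\nabla_z^\perp\cdot$. The derivatives falling on $\hat z=z'-z$ cancel, because $\nabla_{\hat z}^\perp\cdot\nabla_{\hat z}=0$. Those falling on $\vartheta$ give a term independent of $\xi'$ and a quadratic form in $\hat\xi$ with bounded coefficients. For $|z'|\ge4$ and $s,s'\in[0,1]^2$, $R_j$ is bounded. Thus

$$|R_j(\xi)-R_j(\xi')|\le C\min(1,|\hat\xi|^2).\tag{11}$$

*Step 3: comparison of blocks.* Fix $\delta_0\le\Lambda^{-32}$ so small that, for every type, $Y$ contains the $\delta_0$-neighbourhood of the rescaled set $\{|\ell-k|\le\frac12,\ |\eta|\le1\}$.

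In the setting of (ii), let $I=\{j:|\ell(t)-j|<1\}$. For $j\in I$, the point $t'$ lies in at most one disc $B'_{j'}$ with $j'\equiv j$ mod 30. If it does, put $d_j=\min(1,|\xi'_{j'}(t')-\xi_j(t)|)$. Otherwise, and also in the case $|A'|\le\varepsilon_0$, put $d_j=1$.

If $d_j<\delta_0$, then $j$ and $j'$ have the same type. The same affine map then leads to the neighbouring index in both configurations. By (5), $t'$ lies in the corresponding neighbouring disc, so $d_i\le\Lambda d_j$ for $i\in I$. In all cases $d_i\le d_j/\delta_0$ for $i,j\in I$.

*Step 4: conclusion.* By (10) and (11), the sums in (7) contribute to $N(t):(Dx(t)-A')$ at least

$$\sum_{j\in I}\Big(\tfrac12\omega(\ell-j)-\frac C\tau\Big)d_j^2\ge\tfrac14\delta_0^2d_k^2,$$

once $\tau$ is fixed large enough.

If $d_k<\delta_0$, then $t'$ lies in a cell of the same type as $C_k$, and by (6) the terms $D\bar v$, $D\bar v'$ contribute nothing. If $d_k\ge\delta_0$, the remaining terms contribute at most $C\varepsilon_0$ in modulus. Fix $\varepsilon_0$ with $C\varepsilon_0\le\delta_0^4/8$. Then always

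$$N(t):(Dx(t)-A')\ge\tfrac18\delta_0^2d_k^2.$$

Moreover $|Dx(t)-A'|\le Cd_k$, by smoothness of $\mathcal A$ if $d_k<\delta_0$ and by boundedness otherwise. As $N$ is bounded, both claims of (ii) follow.

For $|z'|\le4$ and small $\hat\xi$, estimates (10) and (11) need no restriction on $s,s'$. So the same computation, with $d_j=|\xi_j'-\xi_j|$, proves (i). ■

### 3.4. The control set

Let $E$ be the closure of the set of all matrices $A'$ allowed in Lemma 3.2(ii). Let $M\subset E$ be the closure of the set of all $Dx(t)$, $t\in T$, over all configurations. Both sets are compact.

LEMMA 3.3 *There is $F\in C^\infty(\mathbb R^{n\times2})$ with uniformly positive Hessian such that $F\le0$ on $E$ and, in every configuration, $F(Dx)=0$ and $\nabla F(Dx)=N$ on $T$.*

*Proof.* Let $a\in M$. By Lemma 3.2(ii) there is a type such that $A=\mathcal A(\pi A)$ for all $A\in E$ near $a$, and $N(t)=\mathcal N(\pi Dx(t))$ whenever $t\in T$ and $Dx(t)$ is near $a$. Hence there is a continuous map $\nu$ on $M$ with $N=\nu(Dx)$, and

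$$\nu(a):(a-b)\ge c|a-b|^2\qquad(a\in M,\ b\in E).\tag{12}$$

Near $a$, put $S(A)=A-\mathcal A(\pi A)$ and

$$G_a(A)=\mathcal N(\pi A):S(A)+L|S(A)|^2.$$

Then $G_a=0$ on $E$ near $a$. Lemma 3.2(i) gives $\mathcal N:D\mathcal A=0$, so $\nabla G_a=\nu$ on $M$ near $a$. Differentiating $G_a\circ\mathcal A=0$ twice and using (i) again, we see that $D^2G_a(a)$ is positive definite on $\operatorname{range}D\mathcal A=\ker DS(a)$. For large $L$ it is therefore positive definite.

Glue finitely many $G_a$ by a partition of unity. Their values and gradients agree on $M$, so there the Hessian of the result $G$ is a convex combination of their Hessians. Write $M_\rho$ for the closed $\rho$-neighbourhood of $M$. For some $\rho>0$, $G$ has uniformly positive Hessian on $M_{2\rho}$, vanishes on $E\cap M_{2\rho}$, and has gradient $\nu$ on $M$.

For small $\varepsilon$ and $a\in M_\varepsilon$, the quadratic

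$$q_a(A)=G(a)+\nabla G(a):(A-a)+\varepsilon|A-a|^2$$

satisfies $q_a\le G$ on $M_\varepsilon$ and $q_a\le0$ on $E$. This follows from Taylor's formula if $|A-a|\le\rho$, and from (12) and uniform continuity otherwise. Thus $F_0=\max_{a\in M_\varepsilon}q_a$ equals $G$ on $M_\varepsilon$ and is nonpositive on $E$. Also $F_0-\varepsilon|\cdot|^2$ is convex and Lipschitz.

Let $F_\delta=F_0*\rho_\delta-\|F_0*\rho_\delta-F_0\|_\infty$, with an even mollifier $\rho_\delta$. Take $\phi\in C_c^\infty(\operatorname{int}M_\varepsilon;[0,1])$ equal to 1 near $M$. Then $F=\phi F_0+(1-\phi)F_\delta$ is smooth, is at most $F_0$, and equals $G$ near $M$. Since $F_\delta\to G$ in $C^2$ on $\operatorname{supp}\phi$, we have $D^2F\ge\varepsilon I$ for small $\delta$. ■

**For the rest of the paper, $U=\{F\le0\}$ with this $F$.** Since $E$ contains a ball around 0, $U$ satisfies (A2). Its boundary is $C^\infty$ with positive curvature.

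THEOREM 3.1 *For every configuration the following hold.*

(a) *The map $x-v$, extended by zero outside the open discs, is Lipschitz, bounded by $Cr_0$, and smooth away from the accumulation points of $(c_k)$. On the open discs $Dx\in U$.*

(b) *There is $f\in C_c^\infty(\operatorname{int}B_2;\mathbb R^n)$ such that every Lipschitz map $w$ on $\mathbb R^2$ with $Dx+Dw\in U$ a.e. on $T$ satisfies $\int f\cdot w\,dt\le0$. Equality holds only if $w$ is constant on $T$.*

*Proof.* Split $\bar v-v$ with the functions $\omega(\ell-k)$. Then $x-v$ is a sum of smooth maps supported in $B_k$, of size $O(r_k)$ and with bounded gradients. At most 30 discs contain a given point. Together with $E\subset U$, this gives (a).

Take a smooth $\zeta_1(\ell)$ that vanishes for $\ell\le2$, is positive for $\ell>2$ and equals 1 for $\ell\ge3$. We have

$$\zeta_1y=\sum_j\zeta_1D^\perp\big(\beta\,\omega(\ell-j)\,\iota_jQ(\xi_j,\theta)\big).$$

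The terms are smooth with compact support, and their $L_1$-norms are $O(e^{-\tau j})$. Those with $j\ge4$ are divergence-free. Let $-f$ be the divergence of the sum of the others. It is supported in $T\cap\{\ell\le3\}\subset\operatorname{int}B_2$. By (9) and Lemma 3.3, for some $c'>0$,

$$\int f\cdot w\,dt=\int_T\zeta_1\lambda\,\nabla F(Dx):Dw\,dt\le-c'\int_T\zeta_1\lambda\,|Dw|^2\,dt.$$

The interior of $T$ is connected and dense in $T$, so (b) follows. ■

## 4. Infeasibility theorems

### 4.1. Paths of small gradient

A tube can only be laid where the gradient is small. The next lemma creates such a path in any smooth map. Recall that $H$ is the gauge of $U$.

LEMMA 4.1 *Let $O\subset\mathbb R^2$ be open and connected, $v\in C^\infty(O;\mathbb R^n)$, $p\ne q$ points of $O$, and $\varepsilon>0$. There is $\tilde v$ with $\tilde v-v\in C_c^\infty(O)$, $|\tilde v-v|<\varepsilon$ and $H(D\tilde v)<H(Dv)+\varepsilon$, which is constant near $q$ and satisfies $H(D\tilde v)<\varepsilon$ along some path from $p$ to $q$ in $O$.*

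*Proof.* If $A\in\partial U$, then $\nabla H(A)\nu\ne0$ for two independent unit vectors $\nu$. For each of them, $H(A+a\otimes\nu)<1$ for some $a\in\mathbb R^n$. By compactness and homogeneity there is $\vartheta\in(0,1)$ such that every matrix $A$ admits two independent $\nu$ with $\min_aH(A+a\otimes\nu)\le\vartheta H(A)$.

Let $\delta>0$. Call a segment in $O$ with normal $\nu$ *admissible* if, for some constant $a$,

$$H(Dv+a\otimes\nu)<\vartheta H(Dv)+\delta\quad\text{on the segment.}$$

Near each point all segments in two independent directions are admissible. So $p$ and $q$ are joined by a simple polygon of admissible sides, with data $a_i,\nu_i$ and vertices $t_i$, including $p$ and $q$.

Take a smooth logarithmic cutoff $\phi$ with values in $[0,1]$. It vanishes near the vertices, equals 1 outside small disjoint discs around them, and satisfies $|t-t_i||\nabla\phi|\le\delta'$ in these discs. There, replace $v$ by $v(t_i)+\phi\,(v-v(t_i))$.

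Next take $\psi\in C_c^\infty(\mathbb R)$ with $\psi'(0)=1$ and $-\delta'\le\psi'\le1$. In a thin rectangle along the $i$-th side, add

$$\phi(t)\,a_i\,\rho\,\psi\big(\nu_i\cdot(t-t_i)/\rho\big).$$

For small $\rho$ these additions are smooth and have disjoint compact supports. The resulting map $v_1$ satisfies

$$Dv_1=\phi\,(Dv+\psi'a_i\otimes\nu_i)+O(\delta')+O(\rho),$$

where the rank-one term is absent outside the rectangles. Choose $\delta'$ and the discs small, then $\rho$ small. Convexity of $H$ gives $H(Dv_1)<H(Dv)+2\delta$ everywhere and $H(Dv_1)<\vartheta H(Dv)+2\delta$ on the polygon. Also $|v_1-v|<\delta$.

We may assume $H(Dv)<\kappa_0$ on $O$ for some $\kappa_0$, after shrinking $O$. Repeat the step inside the component of $\{H(Dv_1)<\vartheta\kappa_0+2\delta\}$ containing the polygon, and continue. After $L$ steps the bound on the path is $\vartheta^L\kappa_0+2L\delta$. Take $L$ large and then $\delta$ small. ■

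### 4.2. Typical boundary data

Let $\Delta\subset\mathbb R^2$ be a compact Lipschitz domain. Let $(q_j)$ run through a countable dense subset of its interior, taking each value infinitely often. Define $\mathcal O_j\subset\mathcal X(\Delta)$ as the set of $x$ such that:

* every $x'\in\mathcal X(\Delta)$ with the boundary values of $x$ satisfies $|x'(q_j)-x(q_j)|<1/j$;
* the mean of $Dx$ over some disc in $\Delta\cap B(q_j,1/j)$ has norm less than $1/j$.

The first condition is open by the Arzelà–Ascoli theorem, the second by the divergence theorem.

Every $x\in\bigcap\mathcal O_j$ is rigid. It is also wild. Indeed, if a representative of $Dx$ were continuous at a point, the second condition would force its value there to be 0. Then $Dx\in\frac12U$ nearby, and a small interior bump could be added to $x$, contradicting rigidity.

LEMMA 4.2 *Let $O\supset\Delta$ be open and connected, and let $v\in C^\infty(O;\mathbb R^n)$ satisfy $H(Dv)<1$. For all $j$ and $\varepsilon>0$ there is $x$ on $O$ with $Dx\in U$ a.e. and $x|_\Delta\in\mathcal O_j$, such that $x-v$ is Lipschitz, has compact support in $O$, and satisfies $|x-v|<\varepsilon$.*

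*Proof.* Replace $O$ by a relatively compact connected neighbourhood of $\Delta$, so that $\sup H(Dv)<1$. Choose $p\in O\setminus\Delta$. Lemma 4.1 gives $\tilde v$ close to $v$ and constant near $q_j$, with $H(D\tilde v)<1$, such that $p$ and $q_j$ lie in one component of $\{|D\tilde v|<\varepsilon_0\}$.

From this component remove $q_j$ and a small closed disc in $\Delta\cap B(q_j,1/j)\setminus\{q_j\}$ on which $\tilde v$ is constant. The remaining open set $W$ contains a path from $p$ converging to $q_j$. Lemma 3.1 gives a chain in $W$ with $c_k\to q_j$, $B_2\cap\Delta=\emptyset$ and $r_0$ small. Let $x$ be the state of the configuration formed by this chain and $\tilde v$. By Theorem 3.1(a), only the first condition of $\mathcal O_j$ remains to be checked.

Let $x'\in\mathcal X(\Delta)$ have the boundary values of $x$, and extend $w=x'-x$ by zero. Then $f\cdot w=0$, so $w$ is constant on $T$ by Theorem 3.1(b). The tube starts outside $\Delta$ and has $q_j$ in its closure. Hence $w(q_j)=0$. ■

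THEOREM 4.1 *Let $U\subset\mathbb R^{1050\times2}$ be the set of Section 3.4, let $\Omega\subset\mathbb R^2$ be a compact Lipschitz domain, and omit* (4). *Let $\mathcal T$ be the complete metric space, under the uniform norm, of all $\varphi$ for which* (P) *is feasible. For a residual set of $\varphi\in\mathcal T$, problem* (P) *has exactly one feasible state, and this state is wild. In particular,*

$$\inf(\mathrm P)<\inf(\mathrm P)_{\mathcal B^1}=+\infty.$$

*Proof.* Take $\Delta=\Omega$. Every $x\in\mathcal X(\Omega)$ is a uniform limit of maps $v$ that are smooth with $H(Dv)<1$ near $\Omega$. To see this, translate inwards in boundary charts, mollify, glue by a partition of unity, and multiply by a factor slightly below 1. By Lemma 4.2 each $\mathcal O_j$ is dense, and by Baire's theorem so is $\bigcap\mathcal O_j$.

Let $\mathcal T_j$ be the set of $\varphi\in\mathcal T$ all of whose feasible states lie in $\mathcal O_j$. It is open by the Arzelà–Ascoli theorem. It is dense because it contains the traces of the rigid maps in $\bigcap_i\mathcal O_i$. The set $\bigcap\mathcal T_j$ has the stated properties. ■

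### 4.3. Smooth data

THEOREM 4.2 *Let $U$ and $\Omega$ be as in Theorem 4.1, omit* (4), *and let $\Delta$ be a closed disc in the interior of $\Omega$.*

(a) *There is $\varphi\in C^\infty(\mathbb R^2;\mathbb R^n)$ for which* (P) *is feasible and all feasible states coincide on $\Delta$ with one wild map. Hence $\inf(\mathrm P)_{\mathcal B^1}=+\infty$.*

(b) *There is $f\in C_c^\infty(\operatorname{int}\Omega;\mathbb R^n)$ such that, for $\varphi=0$ and $J(x)=-\int_\Omega f\cdot x\,dt$, every optimal state of* (P) *is wild on $\Delta$. Hence $(\mathrm P)_{\mathcal B^1}$ has the value $\inf(\mathrm P)$ but no minimizer.*

*Proof. Step 1: a rigid wild map that is smooth outside $\Delta$.* Let $O_j$ be concentric open discs decreasing to $\Delta$, with $\overline{O_1}\subset\operatorname{int}\Omega$. Start with $v_1=0$. Given $v_j\in C_c^\infty(O_1)$ with $H(Dv_j)<1$, apply Lemma 4.2 in $O_j$ to obtain $x_j$. Put

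$$v_{j+1}=(1-\delta_j)\big(v_j+(x_j-v_j)*\rho_j\big).$$

Choose $\delta_j>0$ small and then the mollifier $\rho_j$ narrow. Then $H(Dv_{j+1})<1$, $v_{j+1}|_\Delta\in\mathcal O_j$, and $v_{j+1}=(1-\delta_j)v_j$ outside $O_j$.

Each step can be made as small as we wish in the uniform norm. Since the $\mathcal O_j$ are open, we can arrange that $v_j\to v$ with $v|_\Delta\in\bigcap\mathcal O_j$. Thus $Dv\in U$ a.e., and $v|_\Delta$ is rigid and wild. Near each point outside $\Delta$, $v$ is some $v_j$ times a constant in $[0,1]$. So $v$ is smooth there, with $H(Dv)<1$.

*Step 2: a tube spiralling onto $\partial\Delta$.* We may assume $\Delta=\{|t|\le R\}$. Consider the strip

$$\Sigma=\{(R+1/\sigma)e^{i(\sigma+\alpha)}:\ \sigma>\sigma_0,\ |\alpha|<1\}$$

and its points $p_j$ with $\sigma=2\sigma_0+j$, $\alpha=0$, for $j\ge0$. For (a), take $\sigma_0>0$ so small that $p_0\notin\Omega$. For (b), take it so large that $\overline\Sigma\subset\operatorname{int}\Omega$.

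Apply Lemma 4.1 successively to $p_j,p_{j+1}$ in $\Sigma\cap\{|\sigma-2\sigma_0-j|<2\}$. Choose the tolerances so that $H<1$ is preserved outside $\Delta$ and their sum is small. These changes are locally finite outside $\Delta$.

Their uniform limit $\tilde v$ equals $v$ off $\Sigma$, is smooth outside $\Delta$, and has $D\tilde v\in U$ a.e. The open set $W=\{t\in\Sigma:|D\tilde v|<\varepsilon_0\}$ contains a path from $p_0$ along which $\sigma\to\infty$.

Lemma 3.1 gives a chain in $W$ with $|c_k|\to R$, and in case (a) with $B_2\cap\Omega=\emptyset$. It stays in $\Sigma$, so it winds infinitely often and $\partial\Delta\subset\overline T$. Let $x^*$ be the state of this chain with $\tilde v$, and take $f$ from Theorem 3.1. Then $Dx^*\in U$ a.e., $x^*=v$ on $\Delta$, and $x^*$ is smooth outside $\Delta$.

*Step 3: proof of* (a). Let $\varphi$ be smooth and equal to $x^*$ near $\partial\Omega$. For feasible $x$, extend $w=x-x^*$ by zero. Then $f\cdot w=0$, so $w$ is constant on $T$. The constant is zero because $T$ starts outside $\Omega$. Thus $x=v$ on $\partial\Delta$, and rigidity gives $x=v$ on $\Delta$.

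*Step 4: proof of* (b). Here $x^*=0$ on $\partial\Omega$. By Theorem 3.1(b), $x^*$ is optimal, and every optimal $x$ differs from it by a constant on $T$. The same then holds on $\partial\Delta$ and, by rigidity, on $\Delta$. The two minimal values agree by Theorem 2.1, since $x=0$ is feasible. ■

REMARK 4.1 In case (a), mollifying $x^*$ away from $\partial\Omega$ gives smooth maps $x_l\to x^*$ with boundary values $\varphi$ and $\operatorname{dist}(Dx_l,U)\to0$ uniformly. So the data $\vartheta\varphi$ are strictly feasible for every $\vartheta\in[0,1)$, and the example lies on the boundary of the range covered by Pickenhain (2002).

Insert $x_l$, with the projection of $Dx_l$ onto $U$ as control, into the Lagrange functional (33) of that paper. This bounds the dual objective by $J(x^*)$ for every Radon measure. The gap between $(\mathrm P)_{\mathcal B^1}$ and that dual problem is therefore infinite.
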